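\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal F}
\newcommand{\HY}{\mathit{HY}}
\newcommand{\RV}{\mathit{RV}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{ass}[prop]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{exa}[prop]{Example}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{When does the Hayashi--Yoshida estimator converge\\ at the standard rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which observation times and for which processes with jumps the Hayashi--Yoshida estimator converges at rate $\sqrt n$. For an It\^o semimartingale with mild bounds on its characteristics, observed at arbitrary non-synchronous stopping times, the squared uniform error is at most of the order of an explicit delay functional. It is exactly of this order if the spot covariance is uniformly positive definite. For the converse we take any adapted c\`adl\`ag process with square summable jumps, one component of which has a quadratic variation with slope bounded away from zero. If the realized variance of this component and the Hayashi--Yoshida estimator have rate $\sqrt n$ under all schemes with delay of order $1/n$, then the process must be an It\^o semimartingale with precisely these bounds. For a uniformly non-degenerate covariation matrix, this is equivalent to the local existence of an equivalent martingale measure with bounded variance rate. In classes given by deterministic bounds on a martingale part and a continuous drift, no other estimator attains the rate uniformly under weaker conditions.\\[.2cm]
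{\it Keywords}: asynchronous observations, endogenous sampling, It\^o semimartingales, martingale measures, quadratic covariation
\end{abstract}

\section{Introduction}

Limit theorems in high-frequency statistics rest on two kinds of hypotheses. The observed process is taken to be an It\^o semimartingale, and the observation times are asked to be regular in some sense. In this framework Jacod (2008) obtained the rate $\sqrt n$ and a stable limit for realized variance, with no restriction on the activity of the jumps. For non-synchronous data, the estimator of Hayashi and Yoshida (2005) takes the place of realized covariance. Its limit theory is due to Hayashi and Yoshida (2011) for continuous processes, and to Bibinger and Vetter (2015) for processes with jumps and exogenous observation times.

Much work has since gone into weaker sufficient conditions. Endogenous times are treated for continuous processes by Fukasawa (2010), Li et al.\ (2014) and Potiron and Mykland (2017). Vetter and Zwingmann (2017) combine exit times from a grid with finitely many jumps, and Koike (2016) covers jumps together with noise.

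Far less is known about which hypotheses are necessary. The closest result we are aware of is in Jacod and Protter (1998), who give a necessary and sufficient condition for the rate $\sqrt n$ when the grid is equidistant and the process is already known to be a continuous local martingale, or a continuous semimartingale subject to a further assumption. The semimartingale property itself is usually justified by absence of arbitrage; see Delbaen and Schachermayer (1994) and Kardaras and Platen (2011). That argument says nothing about absolute continuity of the characteristics, which A\"it-Sahalia and Jacod (2018) treat as a hypothesis to be tested.

We show that, under non-degeneracy, the usual model and a natural class of observation times determine each other. First, we attach to every scheme of stopping times a \emph{delay} $D$, which measures how long a price move waits until the estimator has finished processing it. The estimation error is exactly of order $\sqrt D$. Second, and this is the main result, we drop the model. If an adapted c\`adl\`ag process with square summable jumps and one non-degenerate component yields the rate $\sqrt n$ whenever $D$ is of order $1/n$, then it is an It\^o semimartingale. More precisely, it is the sum of a square integrable drift, a martingale with bounded variance rate, and finitely many jumps which arrive with an intensity. These conditions are also sufficient. The standard model, jumps included, can thus be derived from the rate of convergence.

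The idea behind the converse comes from Fukasawa (2010) and Li et al.\ (2014), where endogenous sampling causes an asymptotic bias in the form of a stochastic integral. We reverse this observation and build a prescribed integral from differences of estimators. The Bichteler--Dellacherie theorem, which Beiglb\"ock and Siorpaes (2014) use to characterize semimartingales by Riemann sums, then gives the semimartingale property. The main difficulties are to control the delay of these schemes, for a process with jumps and without any stochastic calculus, and to go on from there to the It\^o property. We study rates only and make no claim about limit laws.

Section \ref{sec:2} fixes the notation and recalls the exogenous case. The exact rate is given in Section \ref{sec:3}, and the converse in Section \ref{sec:4}. Section \ref{sec:5} deals with arbitrary estimators. All proofs are in the Appendix.

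\section{The baseline case: exogenous observations}\label{sec:2}

We work on $(\Omega,\f,(\f_t)_{0\le t\le1},\PP)$ under the usual conditions. Throughout, $X=(X^{(1)},X^{(2)})^\top$ is adapted and c\`adl\`ag, with $\sum_{s\le 1}\|\Delta X_s\|^2<\infty$. A \emph{scheme} $\pi$ consists of two non-decreasing sequences of stopping times $(t_i^{(l)})_{i\ge0}$, $l=1,2$, which start at $0$ and equal $1$ from some random index on. It is synchronous if the two sequences agree. The Hayashi--Yoshida estimator is
\begin{align}\label{HY}
\HY_t(\pi)=\sum_{i,j\ge1}\Big(X^{(1)}_{t_i^{(1)}\wedge t}-X^{(1)}_{t_{i-1}^{(1)}\wedge t}\Big)\Big(X^{(2)}_{t_j^{(2)}\wedge t}-X^{(2)}_{t_{j-1}^{(2)}\wedge t}\Big)1_{\{(t_{i-1}^{(1)},t_i^{(1)}]\cap(t_{j-1}^{(2)},t_j^{(2)}]\ne\emptyset\}} .
\end{align}
Stopping the increments at $t$ only serves to remove end effects. The realized variance $\RV^{(l)}_t(\pi)$ is \eqref{HY} for the pair $(X^{(l)},X^{(l)})$ and a synchronous scheme.

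The following class of processes will turn out to be the exact one.

\begin{ass}\label{ito}
Each component $Y$ of $X$ can be written as
\begin{align}\label{dec}
Y_t=Y_0+\int_0^tb_s\,ds+M_t+N_t,
\end{align}
where, almost surely,
\begin{itemize}
\item[(i)] $b$ is predictable with $\int_0^1b_s^2\,ds<\infty$;
\item[(ii)] $M$ is a locally square integrable martingale and $t\mapsto\langle M\rangle_t$ is Lipschitz, with a random constant;
\item[(iii)] $N$ is adapted and piecewise constant with finitely many jumps, and the process counting these jumps has a compensator of the form $\int_0^t\lambda_s\,ds$.
\end{itemize}
\end{ass}

Such an $X$ is an It\^o semimartingale, and we write $c_s$ for the spot covariance matrix of its continuous martingale part. The class contains every It\^o semimartingale whose drift, volatility and $\int(\|x\|^2\wedge1)F_s(dx)$ are locally bounded, $F_s$ being the spot L\'evy measure. In particular it contains the model of Bibinger and Vetter (2015).

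Let $T_0=0$, and let the refresh time $T_k$ be the first time at which both components have been observed after $T_{k-1}$. For exogenous schemes $\pi_n$, Bibinger and Vetter (2015) prove stable convergence of the estimation error at rate $\sqrt n$. Their conditions include a bound on the mesh, convergence of $G_n(t)=n\sum_{T_k\le t}(T_k-T_{k-1})^2$ and of two related sums, and convergence in law of five rescaled intervals around a typical jump time.

\section{Rates for arbitrary sampling schemes}\label{sec:3}

Let $\tau_+^{(l)}(s)=\min\{t_i^{(l)}:t_i^{(l)}\ge s\}$. A move of $X^{(l)}$ at time $s$ is multiplied in \eqref{HY} with the later moves of the other component $X^{(r)}$ up to time $\tau_+^{(r)}(\tau_+^{(l)}(s))$. We define the \emph{delay} of $\pi$ as
\begin{align}\label{delay}
D(\pi)=\sum_{(l,r)=(1,2),(2,1)}\int_{(0,1]}\Big(\tau_+^{(r)}\big(\tau_+^{(l)}(s)\big)-s\Big)\,\mu^{(l)}(ds),\qquad
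\mu^{(l)}=\mathrm{Leb}+\sum_{u\le1}\big(\Delta X^{(l)}_u\big)^2\delta_u .
\end{align}
For $\RV^{(l)}$ the delay is computed from the pair $(X^{(l)},X^{(l)})$.

\begin{theo}\label{rate}
Suppose that Assumption \ref{ito} holds. Let $\pi_n$ be any schemes and $\delta_n>0$ any numbers. Then $D(\pi_n)=O_\PP(\delta_n)$ implies
\begin{align}\label{unif}
\sup_{t\le1}\big|\HY_t(\pi_n)-[X^{(1)},X^{(2)}]_t\big|=O_\PP\big(\delta_n^{1/2}\big).
\end{align}
If $c_s\ge\kappa\,\mathrm{Id}$ for almost all $s$ and some random $\kappa>0$, then \eqref{unif} conversely implies $D(\pi_n)=O_\PP(\delta_n)$. Both statements hold for $\RV^{(l)}$ as well, where $c^{ll}_s\ge\kappa$ suffices for the second.
\end{theo}

\begin{exa}
For $s\in(T_{k-1},T_k]$, both integrands in \eqref{delay} are at most $T_{k+2}-s$, and one of them is at least $T_k-s$. So the Lebesgue part of $nD(\pi_n)$ lies between $G_n(1)/2$ and $5G_n(1)$. Suppose that the schemes are $\f_0$-measurable, which covers independent ones after enlarging $\f_0$. Then the integrands are predictable, and by Lemma \ref{int} the jump part is at most of the order of the Lebesgue part. In the non-degenerate case, the uniform rate $\sqrt n$ therefore holds if and only if $G_n(1)$ is tight.\qed
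\end{exa}

\begin{exa}
For endogenous schemes the jump part matters. Let $S$ be the first time at which $|\Delta X^{(1)}|$ exceeds a fixed positive level, with $\PP(S<1)>0$. Observe both components at the times $i/n$, except during a trading halt $[S,(S+g_n)\wedge 1)$, where $1/n\le g_n=o(n^{-1/2})$. Then $G_n(t)\to t$, as for equidistant data. But $D(\pi_n)$ is of order $g_n$, so in the non-degenerate case the uniform error is exactly of order $g_n^{1/2}$. This can be arbitrarily close to $n^{-1/4}$.\qed
\end{exa}

\section{The converse for general processes}\label{sec:4}

\subsection{Characterization of the model}

Theorem \ref{rate} identifies the schemes under which the usual model gives the rate $\sqrt n$. We now ask which other processes give this rate under the same schemes. From here on $X$ need not be a semimartingale.

\begin{defi}
We say that $\HY$ has the \emph{standard rate} if there are random variables $(Q_t)_{t\le1}$ such that $\sqrt n\,(\HY_t(\pi_n)-Q_t)=O_\PP(1)$ for each $t$ and each sequence of schemes with $nD(\pi_n)=O_\PP(1)$. The same terminology applies to $\RV^{(l)}$, with synchronous schemes and a limit $Q^{(l)}$.
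\end{defi}

\begin{theo}\label{main}
Let $X$ be adapted and c\`adl\`ag with square summable jumps, and let $\kappa>0$ be a random variable. The following are equivalent.
\begin{itemize}
\item[(a)] $\RV^{(1)}$ and $\HY$ have the standard rate, and $Q^{(1)}_t-Q^{(1)}_s\ge\kappa(t-s)$ almost surely, for all $s<t$.
\item[(b)] $X$ is an It\^o semimartingale which satisfies Assumption \ref{ito}, and $c^{11}_s\ge\kappa$ for almost all $(\omega,s)$.
\end{itemize}
In this case $Q_t=[X^{(1)},X^{(2)}]_t$, and $\RV^{(2)}$ has the standard rate too.
\end{theo}

\begin{rem}
No non-degeneracy is asked of $X^{(2)}$, which may be a pure jump process. If $X^{(1)}$ is a benchmark such as a Brownian motion, with any dependence on $X^{(2)}$, the rate of $\HY$ alone decides whether $X^{(2)}$ has the form \eqref{dec}. The choice $X^{(2)}=0$ gives the univariate theorem.

An arbitrarily small amount of asynchronicity is enough. Take a synchronous scheme with increments $\xi_k^{(l)}$, and postpone the $k$-th observation of $X^{(1)}$ by $e_ku$, where $e_k\in\{0,1\}$. As $u\to0$, the resulting change of $\HY_1$ tends to
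\begin{align}\label{key}
\sum_ke_k\,\xi^{(1)}_k\xi^{(2)}_{k+1}.
\end{align}
This is the gain from a trading strategy in $X^{(2)}$.\qed
\end{rem}

\begin{exa}
Neither non-degeneracy nor endogenous schemes can be dispensed with. Let $f$ be a $3/4$-H\"older function of infinite variation. For $X=(f,0)^\top$ we have $\RV^{(1)}_t\le K\sum_i(t_i-t_{i-1})^{3/2}\le KD(\pi)^{1/2}$, so both estimators have the standard rate, with limit zero. Now add $(0,f)^\top$ to a planar Brownian motion. For a deterministic scheme this changes $\HY_t$ by a centred normal variable with variance at most $KD(\pi)$, so (a) holds along all deterministic schemes. Neither process is a semimartingale.\qed
\end{exa}

\begin{exa}
Let $W$ be a Brownian motion. Realized variance does not have the standard rate for $|W|$, whose drift is singular, nor for $W$ plus a jump at a scheduled time. For a drift burst $W_t+\int_0^t|s-s_0|^{-\alpha}ds$, with $s_0\in[0,1]$ and $0<\alpha<1$, it has the standard rate if and only if $\alpha<1/2$.\qed
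\end{exa}

\subsection{Martingale measures}

When both components are non-degenerate, the statistical property is the same as a no-arbitrage property.

\begin{theo}\label{ftap}
Let $X$ be adapted and c\`adl\`ag with square summable jumps. Suppose that, for each $t$, its realized covariance matrices along equidistant grids converge in probability to $\mathbf Q_t$, where $\mathbf Q_t-\mathbf Q_s\ge\kappa(t-s)\,\mathrm{Id}$ for all $s<t$ and some random $\kappa>0$. Then $\RV^{(1)}$ and $\HY$ have the standard rate if and only if the following holds. For every $\eta>0$ there are a stopping time $\zeta\le1$ with $\PP(\zeta<1)\le\eta$ and a measure $\PP'\sim\PP$ under which the components of $X_{\cdot\wedge\zeta}-X_0$ are square integrable martingales whose angle brackets are Lipschitz with a deterministic constant.
\end{theo}

\section{Other estimators}\label{sec:5}

One may wonder whether Assumption \ref{ito} reflects a weakness of \eqref{HY} only. We answer this for classes with deterministic bounds, where exogenous schemes already suffice. Let $\Phi$ and $\Psi$ be finite measures on $(0,1]$, with $\Phi\ge\mathrm{Leb}$ and $\Psi$ free of atoms. Let $\mathcal P(\Phi,\Psi)$ consist of all $X=M+A$, on any filtered space, such that $M$ is a square integrable martingale with $d\langle M^{(l)}\rangle\le d\Phi$ and $A$ is adapted with $|dA^{(l)}|\le d\Psi$, $l=1,2$.

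\begin{theo}\label{minimax}
The following are equivalent.
\begin{itemize}
\item[(a)] For each sequence of deterministic synchronous schemes with $G_n(1)$ bounded, there are estimators $\widehat Q_n$ such that $\sqrt n\,(\widehat Q_n-[X^{(1)},X^{(2)}]_1)$ is tight, uniformly over $\mathcal P(\Phi,\Psi)$.
\item[(b)] $\Phi$ has a bounded density and $\Psi$ has a square integrable density.
\end{itemize}
\end{theo}

\section*{Appendix}
\appendix

\section{Preliminaries and some notation}

Consider two families of non-negative random variables with the same index, such as a scheme, an integrand or a stopping time. We write $A\preceq B$ if for every $\eta>0$ there is an $R$, not depending on the index, such that
\[
\PP(A>R\delta,\ B\le\delta)\le\eta\quad\text{for all }\delta>0.
\]
This relation is transitive. If $A\preceq B$ and $A'\preceq B$, then $A+A'\preceq B$ and $\sqrt{AA'}\preceq B$. By $\Gamma\ge1$ we denote a finite random variable which does not depend on the index, so that $\Gamma B\preceq B$. Stochastic integrals are written $H\cdot Y$.

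\begin{lem}\label{int}
Let $Y$ be as in Assumption \ref{ito}. Uniformly over locally bounded predictable $H$ and non-decreasing sequences of stopping times $(S_k)$,
\[
\sum_k\sup_{S_k\le t\le S_{k+1}}\Big|\int_{S_k}^tH_s\,dY_s\Big|^2\preceq\int_0^1H_s^2\,ds,\qquad\text{and}\qquad[H\cdot Y]_1\preceq\int_0^1H_s^2\,ds .
\]
\end{lem}

\begin{proof}
By scaling and stopping, it suffices to prove tightness over all $H$ with $\int H^2ds\le1$. The drift contributes at most $\int b^2ds$. Let $a=d\langle M\rangle/ds$. On $\{\operatorname{ess\,sup}a\le R\}$ we may replace $M$ by $1_{\{a\le R\}}\cdot M$, whose contribution has expectation at most $4R$ by Doob's inequality. The contribution of $N$ is at most $R^2(\sum|\Delta N|)^2$, unless $N$ jumps at a time at which $|H|>R$. The number of such jumps has compensator
\[
\int_0^1\lambda_s1_{\{|H_s|>R\}}ds\le\int_0^1\lambda_s1_{\{\lambda_s>R\}}ds+R^{-1}.
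\]
By Lenglart's inequality, the probability of such a jump tends to zero as $R\to\infty$, uniformly in $H$. The second claim follows from the first by letting the mesh of $(S_k)$ tend to zero.
\end{proof}

\begin{lem}\label{absorb}
Let $A,B,Z$ be families of non-negative, non-decreasing adapted processes, with $A$ continuous and $A_0=0$. Suppose that $A_t\le\Gamma(B_t+\sqrt{B_tZ_t})$ for all $t$, and that $Z_\zeta\preceq A_\zeta$ uniformly over stopping times $\zeta$. Then $A_1\preceq B_1$.
\end{lem}

\begin{proof}
Let $\zeta=\inf\{t:A_t\ge R'\delta\}\wedge1$. There is an $R$, depending only on $\eta$, such that $\Gamma\le R$ and $Z_\zeta\le RR'\delta$ outside a set of probability $\eta$. If in addition $A_1>R'\delta$ and $B_1\le\delta$, the inequality at time $\zeta$ gives $R'\le R(1+\sqrt{RR'})$. This is false for large $R'$.
\end{proof}

Let $\theta^{(l,r)}(s)$ be the last observation time of $X^{(l)}$ which does not exceed $\max\{t_j^{(r)}:t_j^{(r)}<s\}$. For $0<u\le s$, we have $\theta^{(l,r)}(s)<u$ if and only if $s\le\tau_+^{(r)}(\tau_+^{(l)}(u))$. By Fubini's theorem, $D(\pi)$ is the terminal value of the continuous adapted process
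\begin{align}\label{run}
D_t=D_t^{(1,2)}+D_t^{(2,1)},\qquad D^{(l,r)}_t=\int_0^t\mu^{(l)}\big((\theta^{(l,r)}(s),s]\big)\,ds .
\end{align}
We also set $L_s^{(l,r)}=X^{(l)}_{s-}-X^{(l)}_{\theta^{(l,r)}(s)}$ and $\Lambda_t^{(l,r)}=\int_0^t(L_s^{(l,r)})^2ds$.

\section{Proof of Theorem \ref{rate}}

\begin{prop}\label{lag}
Under Assumption \ref{ito}, $\Lambda_1^{(l,r)}\preceq D_1^{(l,r)}$ uniformly over all schemes. If $c^{ll}\ge\kappa>0$, then also $D_1^{(l,r)}\preceq\Lambda_1^{(l,r)}$.
\end{prop}

\begin{proof}
We write $Y=X^{(l)}$ and drop the superscripts. Note that $d[Y]\le\Gamma\,d\mu$. Let $S_0=0$, and let $S_{k+1}$ be the first observation of $X^{(r)}$ at or after the first observation of $Y$ strictly after $S_k$. On the block $(S_k,S_{k+1}]$ the function $\theta$ has a constant value $\theta_k$, with $\theta_0=0$ and $\theta_k\in(S_{k-1},S_k]$. For $s$ in this block set
\[
Y_s^*=\sup_{S_k\le u<s}|Y_u-Y_{S_k}|,\qquad\mu_s^\circ=\mu((S_k,s]),
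\]
and let $A_t=\int_0^t(Y^*_s)^2ds$ and $D_t^\circ=\int_0^t\mu_s^\circ\,ds\le D_t$. We have
\begin{align}\label{len}
\sum_k(S_{k+1}\wedge t-S_k\wedge t)^2\le2D_t^\circ .
\end{align}
Put $z(u,v)=(Y_v-Y_u)^2-([Y]_v-[Y]_u)$. Let $z_k(t)$ be the supremum of $|z(u,v)|$ over $S_k\le u\le v\le S_{k+1}\wedge t$, with $\sup\emptyset=0$ and $z_{-1}=0$, and let $Z_t=\sum_kz_k(t)^2$.

\emph{Step 1: $Z_\zeta\preceq A_\zeta$ for stopping times $\zeta$.} Within block $k$,
\[
z(u,v)=z(S_k,v)-z(S_k,u)-2(Y_u-Y_{S_k})(Y_v-Y_u).
\]
Here $z(S_k,v)=2\int_{S_k}^v(Y_{s-}-Y_{S_k})\,dY_s$ is covered by Lemma \ref{int}. For the product, let $V=Y^*\cdot Y$ and fix $u$ with $y=|Y_u-Y_{S_k}|>0$. Then $y(Y_v-Y_u)=\int_u^v(y/Y_s^*)\,dV_s$, and the integrand is left-continuous and non-increasing with values in $[0,1]$. Abel summation in the approximating Riemann sums bounds the integral by $\sup_{u\le w\le v}|V_w-V_u|$. This holds almost surely for all rational $u$, and by right-continuity for all $u$. Lemma \ref{int} with $H=Y^*1_{[0,\zeta]}$ completes the step.

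\emph{Step 2: the upper bound.} On block $k$ we have $(Y_s^*)^2\le\Gamma\mu_s^\circ+z_k(s)$. With \eqref{len} this gives $A_t\le\Gamma D_t^\circ+\sqrt{2D_t^\circ Z_t}$. By Lemma \ref{absorb} and Step 1,
\begin{align}\label{AZ}
A_1+Z_1\preceq D_1^\circ .
\end{align}
Let $y_k=Y_{S_k}-Y_{\theta_k}$ and $P=\sum_ky_k^2(S_{k+1}-S_k)$. Since
\begin{align}\label{carry}
\big|y_k^2-([Y]_{S_k}-[Y]_{\theta_k})\big|\le z_{k-1}(1),
\end{align}
we obtain $P\le\Gamma(D_1-D_1^\circ)+\sqrt{2D_1^\circ Z_1}$. Hence $\Lambda_1\le2A_1+2P\preceq D_1$.

\emph{Step 3: the lower bound.} Now also $d\mu\le\Gamma\,d[Y]$. On block $k$,
\[
(Y_s-Y_{\theta_k})^2=y_k^2+[Y]_s-[Y]_{S_k}+2\int_{S_k}^sL_u\,dY_u .
\]
Let $W$ be the sum over $k$ of the squared suprema of the last integral, so that $W\preceq\Lambda_1$ by Lemma \ref{int}. Integrating over $s$ gives
\[
P+\Gamma^{-1}D_1^\circ\le\Lambda_1+2\sqrt{2D_1^\circ W}\le\Lambda_1+(2\Gamma)^{-1}D_1^\circ+4\Gamma W .
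\]
Thus $P+D_1^\circ\preceq\Lambda_1$. Finally, \eqref{carry} and \eqref{AZ} yield $D_1-D_1^\circ\le\Gamma(P+\sqrt{2D_1^\circ Z_1})\preceq\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Assume $X_0=0$. Expand $X_t^{(1)}X_t^{(2)}$ into products of observed increments. The products in which the interval of $X^{(l)}$ lies entirely before that of $X^{(r)}$ add up to $\int_0^tX^{(l)}_{\theta^{(l,r)}(s)}\,dX_s^{(r)}$, and those with overlapping intervals add up to $\HY_t$. Integration by parts shows that the error is
\begin{align}\label{err}
U_t:=\HY_t(\pi)-[X^{(1)},X^{(2)}]_t=\int_0^tL_s^{(1,2)}dX_s^{(2)}+\int_0^tL_s^{(2,1)}dX_s^{(1)} .
\end{align}
With $\Lambda=\Lambda^{(1,2)}+\Lambda^{(2,1)}$, Lemma \ref{int} and Proposition \ref{lag} give $\sup_tU_t^2\preceq\Lambda_1\preceq D(\pi)$.

For the converse it remains to show $\Lambda_1\preceq\sup_tU_t^2$. We have $\kappa\Lambda\le[U]=U^2-2\,U_-\cdot U$. Let $\zeta=\inf\{t:U_t^2>\delta\text{ or }\Lambda_t\ge R'\delta\}\wedge1$. Then $\int_0^\zeta U_{s-}^2\,d\Lambda_s\le R'\delta^2$. By Lemma \ref{int} there is an $R$, depending only on $\eta$, such that $\kappa\ge1/R$ and $|(U_-\cdot U)_\zeta|\le\sqrt{RR'}\,\delta$ outside a set of probability $\eta$. If in addition $\sup_tU_t^2\le\delta$ and $\Lambda_1>R'\delta$, then $R'/R\le1+2\sqrt{RR'}$, which is false for large $R'$. For $\RV^{(l)}$ the two integrals in \eqref{err} coincide, so $c^{ll}\ge\kappa$ is enough.
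\end{proof}

\section{Proof of Theorem \ref{main}}

Theorem \ref{rate} shows that (b) implies (a) and the last sentence of the theorem. The other direction is divided into two propositions. We call $H=\sum_{j<q}H^j1_{(s_j,s_{j+1}]}$ \emph{elementary} if $0=s_0<\dots<s_q=1$ are rational numbers and each $H^j$ is bounded and $\f_{s_j}$-measurable. For such $H$ the integral is a finite sum.

\begin{prop}\label{tight}
If (a) holds, then each component $U$ of $X$ satisfies:
\begin{align}\label{L2}
\Big\{\int_0^1H_s\,dU_s:\ H\text{ elementary},\ \int_0^1H_s^2\,ds\le1\Big\}\quad\text{is tight.}
\end{align}
\end{prop}

\begin{prop}\label{struct}
An adapted c\`adl\`ag process $U$ with \eqref{L2} has a decomposition as in Assumption \ref{ito}.
\end{prop}

Given these, Theorem \ref{rate} identifies $Q_t^{(1)}$ as $[X^{(1)}]_t$, and differentiation gives $c^{11}\ge\kappa$. This proves (b).

We prepare the proof of Proposition \ref{tight} with three lemmas. Until it is complete we assume (a), with $\kappa\le1$ without loss of generality, and write $Y=X^{(1)}$.

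\begin{lem}\label{loc}
For every $\eta>0$ there are $R$ and $\delta_0>0$ such that for all $\delta\le\delta_0$ and all schemes $\pi,\pi'$,
\[
\PP\big(|\HY_1(\pi)-\HY_1(\pi')|>R\sqrt\delta,\ D(\pi)\vee D(\pi')\le\delta\big)\le\eta .
\]
The same holds for $\RV^{(1)}$ and synchronous schemes.
\end{lem}

\begin{proof}
It suffices to compare $\HY_1(\pi)$ with $Q_1$. If the claim fails, there are $\eta>0$, $\delta_m\to0$ and $\pi_m$ with $\PP(|\HY_1(\pi_m)-Q_1|>m\sqrt{\delta_m},\,D(\pi_m)\le\delta_m)>\eta$. Let $\zeta=\inf\{t:D_t>\delta_m\}\wedge1$, with $D_t$ from \eqref{run}. Keep the observations before $\zeta$, and from then on observe both components at $(\zeta+j\delta_m)\wedge1$, $j\ge0$. The new scheme equals $\pi_m$ on $\{D(\pi_m)\le\delta_m\}$, and its delay is at most $\delta_m(1+\mu^{(1)}((0,1])+\mu^{(2)}((0,1]))$. Pass to a subsequence along which $n=\lfloor1/\delta_m\rfloor$ increases strictly, and use equidistant schemes for all other $n$. This contradicts the standard rate.
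\end{proof}

The next lemma is a version of the contraction principle in probability; compare Kwapie\'n and Woyczy\'nski (1992). Given stopping times $T_k$, a \emph{switch} is a sequence of $\f_{T_k}$-measurable variables $e_k\in\{0,1\}$.

\begin{lem}\label{switch}
Let $z_k$ be random variables, of which almost surely only finitely many are non-zero, and let $E$ be an event. Suppose that $\PP(E\cap\{|\sum e_kz_k|>x\})\le\eta$ for all switches. Then, for all $\f_{T_k}$-measurable $p_k\in[-1,1]$,
\[
\PP\Big(E\cap\Big\{\sum z_k^2>16x^2\Big\}\Big)\le15\eta,\qquad\PP\Big(E\cap\Big\{\Big|\sum p_kz_k\Big|>16x\Big\}\Big)\le30\eta .
\]
\end{lem}

\begin{proof}
Let $q_k=1/2+p_k/4$, and let $u_k$ be independent uniform variables on an auxiliary space. For fixed $(u_k)$, the sequence $e_k=1_{\{u_k\le q_k\}}$ is a switch. For fixed $\omega$, the sum $S=\sum e_kz_k$ has independent summands with kurtosis at most $3$, since $q_k\in[1/4,3/4]$. By Minkowski's inequality, its norms on the auxiliary space satisfy $\|S\|_4^4\le(1+\sqrt3)^2\|S\|_2^4\le8\|S\|_2^4$. The Paley--Zygmund inequality gives $|S|\ge\|S\|_2/2$ with auxiliary probability at least $9/128>1/15$. By Fubini's theorem, $\PP(E\cap\{\|S\|_2>2x\})\le15\eta$.

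For $p=0$ we have $\|S\|_2^2\ge\sum z_k^2/4$, which gives the first claim. The second follows from $\|S\|_2\ge|\sum q_kz_k|$ and $\sum p_kz_k=4(\sum q_kz_k-\sum z_k/2)$.
\end{proof}

The third lemma says that $Y$ is rarely expected to stand still, and it has to say this on many time scales at once. A \emph{cell system} of size $h$ is a finite sequence of stopping times $0=\sigma_0\le\dots\le\sigma_I=1$, with values in a finite set of rationals, such that $h_i=\sigma_{i+1}-\sigma_i$ is $\f_{\sigma_i}$-measurable and at most $h$. Empty cells are ignored. Given an integer $m$, the cell $(\sigma_i,\sigma_{i+1}]$ is called \emph{flat} if the oscillation of $Y$ on $[\sigma_i,\sigma_{i+1}]$ is at most $\sqrt{h_i}/m$. It is called \emph{bad} if its conditional probability of being flat, given $\f_{\sigma_i}$, exceeds $1/2$.

\begin{lem}\label{freeze}
For every $\eta>0$ there is an $m$ such that $\PP(\sum_{i\text{ bad}}h_i^2\ge h^2)\le\eta$ for all cell systems of size $h\le1/m$.
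\end{lem}

\begin{proof}
Suppose that for some $\eta$ and every $m$ there is a system which violates the bound. Select the bad cells one after another, until the sum of their squared lengths first reaches $h^2$. Selection is decided at the start of each cell, and the sum never exceeds $2h^2$. Let $\Xi$ be the sum of $h_i^2$ over the selected cells which are flat. Then $\E[\Xi]\ge\eta h^2/2$ and $\Xi\le2h^2$, so
\begin{align}\label{Xi}
\PP(\Xi\ge\eta h^2/4)\ge\eta/8 .
\end{align}
In a selected cell, let $\zeta_i$ be the first time $t$ with $\sum_{\sigma_i<s\le t}(\Delta Y_s)^2\ge h_i$, or $\sigma_{i+1}$ if that is earlier. Let $N$ be such that the grid $\{j/N\}$ contains all possible values of the points $\sigma_i+jh_i/m$, $0\le j\le m$. The scheme $\pi^0$ consists of this grid and the $\zeta_i$. For a switch $e$ with respect to $(\sigma_i)$, we obtain $\pi^e$ as follows: in each selected cell with $e_i=1$, delete all points of $(\sigma_i,\zeta_i)$ except the $\sigma_i+jh_i/m$. Then
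\[
\RV_1^{(1)}(\pi^0)-\RV_1^{(1)}(\pi^e)=\sum_ie_iz_i,
\]
where $z_i$ is the fine minus the coarse sum of squares on $[\sigma_i,\zeta_i]$, and $z_i=0$ for cells not selected. We have $\mu^{(1)}((\sigma_i,\zeta_i))\le2h_i$, and a jump at $\zeta_i$ has no delay. Therefore $D(\pi^e)\le9h^2/m$ for all $e$ on the event $E=\{2\mu^{(1)}((0,1])/N\le h^2/m\}$. By Lemmas \ref{loc} and \ref{switch} there is an $R$, not depending on $m$ or $N$, such that for large $m$
\begin{align}\label{small}
\PP\Big(E\cap\Big\{\sum z_i^2>Rh^2/m\Big\}\Big)\le\eta/32 .
\end{align}

On a flat cell the coarse sum is at most $h_i/m$. Let $N\to\infty$. If $\zeta_i=\sigma_{i+1}$, the fine sum tends in probability to $Q^{(1)}_{\sigma_{i+1}}-Q^{(1)}_{\sigma_i}\ge\kappa h_i$; here we use that the $\sigma_i$ take finitely many values. If $\zeta_i<\sigma_{i+1}$, its lower limit is at least the sum of squared jumps in $(\sigma_i,\zeta_i]$, hence at least $h_i$. Choose $\kappa_0>0$ with $\PP(\kappa<\kappa_0)\le\eta/32$, then $m\ge4/\kappa_0$, and then $N$ large. By \eqref{Xi}, with probability at least $\eta/16$ the event $E$ occurs, $\Xi\ge\eta h^2/4$, and $z_i\ge\kappa_0h_i/2$ on all flat selected cells. Then $\sum z_i^2\ge\kappa_0^2\eta h^2/16$, which contradicts \eqref{small} for large $m$.
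\end{proof}

\begin{proof}[Proof of Proposition \ref{tight}]
Fix $\eta>0$, and take $R$ and $m$ from Lemmas \ref{loc} and \ref{freeze}. Let $H$ be elementary with break points $s_0,\dots,s_q$ and $\int H^2ds\le1$. Put $a=\lceil|H|\rceil\vee1$. Then $\int a^2ds\le4$, and $a\le\bar a$ for some integer $\bar a$. Let $J_t=\sum_{s\le t}\|\Delta X_s\|^21_{\{\|\Delta X_s\|\le\gamma\}}$, with $\gamma>0$ so small that $\PP(J_1>\bar a^{-4})\le\eta$. The $s_j$ and the finitely many times with $\|\Delta X_s\|>\gamma$ are called \emph{special}.

\emph{Step 1: ticks.} For a small rational $\eps>0$, let $T_0=0$, and let $T_{k+1}$ be the first $t>T_k$ which is special or satisfies $|Y_t-Y_{T_k}|\ge\eps a_{T_k+}$. These \emph{ticks} reach $1$ after finitely many steps and then stay there. Let $\xi_k^{(l)}=X^{(l)}_{T_k}-X^{(l)}_{T_{k-1}}$. If $T_k$ is not special, then $H$ is constant on $(T_{k-1},T_{k+1}]$ and
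\begin{align}\label{big}
|\xi_k^{(1)}|\ge\eps a_{T_k}\ge\eps|H_{T_k+}| .
\end{align}
Set $\varrho(s)=T_{k+1}-s$ for $s\in(T_{k-1},T_k]$.

\emph{Step 2: the waiting times.} We show that, with $C=105m^2/\eta$ and for small $\eps$,
\begin{align}\label{wait}
\PP\Big(\int_0^1\varrho(s)\,(ds+dJ_s)>C\eps^2\Big)\le4\eta .
\end{align}
Let $\sigma_{i+1}$ be the smaller of $\sigma_i+(2m\eps a_{\sigma_i+})^2$ and the next break point. This is a cell system of size $h=(2m\eps\bar a)^2$. Call a cell \emph{terminal} if it ends at a break point, and \emph{good} if it is terminal or not bad. Both properties are known at its start. A terminal cell contains a tick. Any other cell without a tick has oscillation at most $2\eps a_{\sigma_i+}=\sqrt{h_i}/m$, so it is flat. Hence each good cell contains a tick with conditional probability at least $1/2$.

The \emph{range} of cell $i$ consists of this cell and the following ones, up to the second later cell that contains a tick, or up to time $1$ if there is none. Let $\nu_i$ be the number of good cells in the range, cell $i$ excluded. Given $\f_{\sigma_{i+1}}$, it is stochastically bounded by a sum of two independent geometric variables with mean $2$. So $\E[\nu_i|\f_{\sigma_{i+1}}]\le4$. As there are $O(\eps^{-2})$ cells, fourth moments give $\max_i\nu_i=O_\PP(\eps^{-1/2})$.

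Outside a set of probability $2\eta$ we have $J_1\le\bar a^{-4}$ and $\sum_{i\text{ bad}}h_i^2<h^2$, and we argue on this event. Non-terminal cells have length at least $h/\bar a^2$. So at most $\bar a^4$ cells are not good, and their total length is at most $\bar a^2h$. For $s$ in cell $i$, $\varrho(s)$ is at most the length of the range, whence
\[
\varrho(s)\le(1+\nu_i+\bar a^2)h\le w:=(1+\max_j\nu_j+\bar a^2)h .
\]
If the range contains no terminal and no bad cell, all its cells have the same length, and $\varrho(s)\le(1+\nu_i)h_i$. The remaining $s$ lie at most $w$ before the end of one of at most $\bar a^4+q$ cells. Consequently the integral in \eqref{wait} is at most
\[
\sum_i(1+\nu_i)h_i^2+h\sum_i(1+\nu_i+\bar a^2)(J_{\sigma_{i+1}}-J_{\sigma_i})1_{\{J_{\sigma_{i+1}}\le\bar a^{-4}\}}+(\bar a^4+q)w^2 .
\]
The first sum has expectation at most $5(2m\eps)^2\,\E\int a^2ds\le80m^2\eps^2$. The second term has expectation at most $h(5+\bar a^2)\bar a^{-4}\le24m^2\eps^2$. The third is $O_\PP(\eps^3)$ for fixed $H$. Markov's inequality gives \eqref{wait}.

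\emph{Step 3: comparing schemes.} Let $U=X^{(l)}$, and put $z_k=\xi_k^{(1)}\xi_{k+1}^{(l)}$ if $T_k$ is not special and $z_k=0$ otherwise. Let $e$ be a switch; we may take $e_k=0$ at special ticks.

For $l=2$, observe $X^{(2)}$ at the ticks and $X^{(1)}$ at the times $(T_k+e_ku)\wedge T_{k+1}$. Suppose that $u>0$ is smaller than every gap between distinct ticks. Then the $k$-th interval of $X^{(1)}$ meets the $k$-th interval of $X^{(2)}$, it meets the next one if and only if $e_k=1$, and it meets no other. By right-continuity, the difference between $\HY_1$ for $e$ and for $e=0$ tends to \eqref{key} as $u\to0$, pathwise and uniformly in $e$. Choose $u$ so small that, with probability at least $1-\eta$, the gap condition holds and the approximation error is at most $\eps$ for all $e$.

For $l=1$, delete the ticks with $e_k=1$ and $k$ even. This changes $\RV_1^{(1)}$ by $2\sum_{k\text{ even}}e_kz_k$. Odd indices are treated in the same way.

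Let $E$ be the event that $u$ has the above properties and that the integral in \eqref{wait} is at most $C\eps^2$. It does not depend on $e$, and $\PP(E^c)\le5\eta$. On $E$, the integrands in \eqref{delay} are at most $\varrho(s)$ for all these schemes, and they vanish at special times. So all delays are at most $2C\eps^2$. With $R'=R\sqrt{2C}+1$, Lemma \ref{loc} gives, for small $\eps$,
\[
\PP\Big(E\cap\Big\{\Big|\sum e_kz_k\Big|>R'\eps\Big\}\Big)\le2\eta\quad\text{for all switches.}
\]

\emph{Step 4: the integral.} Put $p_k=\eps H_{T_k+}/\xi_k^{(1)}$ if $T_k$ is not special, and $p_k=0$ otherwise. By \eqref{big}, $|p_k|\le1$. Moreover,
\[
\eps^{-1}\sum_kp_kz_k=\int_0^1H_s\,dU_s-\sum_{k:\,T_k<1\text{ special}}H_{T_k+}\,\xi_{k+1}^{(l)} .
\]
On $E$ all gaps between ticks are at most $\sqrt{2C}\eps$. The special times do not depend on $\eps$ and $U$ is right-continuous, so on $E$ the last sum is bounded by a variable which tends to zero almost surely as $\eps\to0$. Lemma \ref{switch} now yields $\PP(|\int H\,dU|>16R'+1)\le66\eta$. Since $R'$ does not depend on $H$, this is \eqref{L2}.
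\end{proof}

\begin{proof}[Proof of Proposition \ref{struct}]
The Bichteler--Dellacherie theorem states that an adapted c\`adl\`ag process is a semimartingale if its integrals of elementary $H$ with $|H|\le1$ are tight. Dyadic break points suffice; see Theorem BD and Lemma 6.1 in Beiglb\"ock and Siorpaes (2014). So $U$ is a semimartingale.

Let $\mathcal H$ be the set of bounded predictable $H$ with $\int H^2ds\le1$. By the monotone class theorem, each $H\in\mathcal H$ has elementary approximations $H'$ for which $\int(H'-H)^2ds$ and $\int(H'-H)\,dU$ tend to zero in probability. We set $H'$ to zero from the first piece on which $\int_0^t H'^2ds$ would exceed $4$, and divide by $2$. This shows that \eqref{L2} extends to $\mathcal H$.

\emph{Step 1: characteristics of integrals.} This step is the usual argument for predictable uniform tightness; compare Section VI.6 of Jacod and Shiryaev (2003). Let $(B^V,C^V,\nu^V)$ be the characteristics of $V=H\cdot U$ for the truncation $x1_{\{|x|\le1\}}$. All tightness statements are over $H\in\mathcal H$. By stopping, $\sup_t|V_t|$ is tight. So is $[V]_1=V_1^2-2\int V_-H\,dU$, because $R^{-1}V_-1_{\{|V_-|\le R\}}H\in\mathcal H$. The process $C^V+\sum(|\Delta V|^2\wedge1)\le[V]$ has bounded jumps, so its compensator $C^V+(x^2\wedge1)*\nu^V$ is tight by Lenglart's inequality. Now integrate the predictable sign of $dB^V$ against the canonical decomposition of $V$. The integral against $V$ is tight, the one against the martingale part is tight by Lenglart's inequality, and the one against the large jumps is at most $[V]_1$. Therefore
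\begin{align}\label{char}
\int_0^1|dB_s^V|+C_1^V+(x^2\wedge1)*\nu_1^V\quad\text{is tight.}
\end{align}

\emph{Step 2: absolute continuity.} Let $A_t=t+\int_0^t|dB_s^U|+C_t^U+(x^2\wedge1)*\nu_t^U$, and write $dt=\alpha_t\,dA_t$ with $\alpha$ predictable. The set $\{\alpha=0\}$ has Lebesgue measure zero, so all multiples of its indicator lie in $\mathcal H$. Hence $1_{\{\alpha=0\}}\cdot U=0$. The characteristics of this process vanish, so $dA$ does not charge $\{\alpha=0\}$. Thus $A$ is absolutely continuous, and $U$ is an It\^o semimartingale with spot characteristics $(\beta_s,c_s,F_s)$, say.

\emph{Step 3: the decomposition.} For $u\ge1$ put $\beta_s(u)=\beta_s-\int x1_{\{1/u<|x|\le1\}}F_s(dx)$ and
\[
\varphi_s(u)=u|\beta_s(u)|+u^2c_s+\int(u^2x^2\wedge1)\,F_s(dx),\qquad\varphi_s(0)=0 .
\]
If $H\in\mathcal H$ takes values in $\{0,1,2,4,\dots\}$, the variable in \eqref{char} equals $\int\varphi_s(H_s)\,ds$. For an integer $K$, let $u_s^K$ be the smallest $u\in\{1,2,4,\dots\}$ with $\varphi_s(u)\le Ku^2$, and $\infty$ if there is none. It is predictable and non-increasing in $K$. Consider $H=((u^K/2)\wedge2^j)1_{\{u^K\ge2\}}$, set to zero once $\int_0^tH^2ds$ reaches $1$. It satisfies $\varphi(H)\ge KH^2$. If $\int(u^K)^2ds>6$, the value $1$ is reached for large $j$, and then $\int\varphi(H)\,ds\ge K$. So \eqref{char} gives
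\[
\PP\Big(\int_0^1(u_s^K)^2ds>6\Big)\to0\quad\text{as }K\to\infty .
\]
The stopping times $\rho_K=\inf\{t:\int_0^t(u_s^K)^2ds>6\}\wedge1$ therefore increase and eventually equal $1$. Put $K_s=\min\{K:s\le\rho_K\}$ and $u_s=u_s^{K_s}$. Then $K_s\le K_1<\infty$ and $\int u_s^2ds\le6K_1$, and we set $u_s=1$ on the null set where it is infinite.

Let $N$ be the sum of the jumps with $|\Delta U_s|>1/u_s$. Let $M$ be the continuous martingale part plus the compensated sum of all other jumps. Then \eqref{dec} holds with $b_s=\beta_s(u_s)$. From $\varphi_s(u_s)\le K_su_s^2$ we read off, for almost all $s$,
\begin{align}\label{bounds}
|b_s|\le K_su_s,\qquad\frac{d\langle M\rangle_s}{ds}\le K_s,\qquad\lambda_s=F_s(|x|>1/u_s)\le K_su_s^2 .
\end{align}
These bounds give (i)--(iii) of Assumption \ref{ito}.
\end{proof}

\section{Proof of Theorem \ref{ftap}}

Suppose that $\zeta$ and $\PP'$ exist. By Lemma \ref{int}, the stopped components satisfy \eqref{L2} under $\PP'$, and hence under $\PP$. As $\eta$ is arbitrary, so do the components of $X$. Proposition \ref{struct} and Theorem \ref{rate} give the standard rate.

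Conversely,Theorem \ref{main} yields Assumption \ref{ito}, and then $c_s\ge\kappa\,\mathrm{Id}$. Let $u^{(l)}$, $K^{(l)}$ and $\rho_K^{(l)}$ be the objects from the last proof for $X^{(l)}$. Let $F_s$ now be the bivariate spot L\'evy measure, and put
\[
\mathcal B_s=\{x:|x_l|>1/u_s^{(l)}\text{ for some }l\},\qquad\bar\lambda_s=F_s(\mathcal B_s).
\]
By \eqref{bounds}, $\bar\lambda$ is integrable. Compensate exactly the jumps outside $\mathcal B_s$, and let $\bar b$ be the resulting drift. By the Cauchy--Schwarz inequality, its $l$-th component differs from the drift in \eqref{bounds} by at most $(K_s^{(l)}\bar\lambda_s)^{1/2}$. So $\bar b$ is square integrable. Define
\[
y_s(x)=1_{\mathcal B_s^c}(x)+\frac{1_{\mathcal B_s}(x)}{(1+\bar\lambda_s)(1+\|x\|^2)},\qquad v_s=-c_s^{-1}\Big(\bar b_s+\int_{\mathcal B_s}x\,y_s(x)F_s(dx)\Big).
\]
The first two absolute moments of $y_sF_s$ on $\mathcal B_s$ are at most one. Hence $I_t=\int_0^t(v_s^\top c_sv_s+\bar\lambda_s)\,ds$ is finite. Let $\zeta=\inf\{t:I_t\ge K\}\wedge\rho_K^{(1)}\wedge\rho_K^{(2)}$, with $K$ so large that $\PP(\zeta<1)\le\eta$.

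Let $V$ be the sum of $v\cdot X^c$ and the integral of $y-1$ against the compensated jump measure of $X$, stopped at $\zeta$. Its jumps exceed $-1$ and $\langle V\rangle\le K$, so its stochastic exponential is a strictly positive square integrable martingale. We take it as the density process of $\PP'$. By Girsanov's theorem (Jacod and Shiryaev, 2003, Theorem III.3.24), up to time $\zeta$ the L\'evy measure becomes $y_sF_s$ and the drift $\bar b_s$ becomes $\bar b_s+c_sv_s$. The latter exactly compensates the jumps in $\mathcal B_s$. The stopped components are thus $\PP'$-martingales with variance rate at most $K+1$.\qed

\section{Proof of Theorem \ref{minimax}}

Under (b) and for a deterministic scheme, $\E[(L_s^{(l,r)})^2]\le K(s-\theta^{(l,r)}(s))$, with $K$ depending only on $\Phi$ and $\Psi$. By \eqref{err} and the Cauchy--Schwarz inequality, the mean absolute error of $\HY_1$ is at most a constant times $(G_n(1)/n)^{1/2}$. This gives (a).

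Now assume (a). As in Lemma \ref{loc}, it applies, after passing to a subsequence, to any schemes whose sums of squared interval lengths $\delta_m$ tend to zero, and it provides estimators with error of order $\delta_m^{1/2}$.

\emph{The martingale part.} If $\Phi$ has no bounded density, there are intervals $I$ of length $\ell\to0$ such that $\phi=\Phi(I)$ satisfies $\phi/\ell\to\infty$. Use $I$ as one observation interval, and sample so finely elsewhere that the sum of squared lengths is at most $2\ell^2$. Let $V$ be a centred Gaussian martingale with variance $\Phi(I\cap(0,t])$, and $W$ an independent Brownian motion. Put
\[
X^{(2)}=V,\qquad X^{(1)}=\vartheta V+\tfrac12\,1_I\cdot W,\qquad\vartheta\in\big\{0,\tfrac12\sqrt{\ell/\phi}\big\}.
\]
Both processes lie in $\mathcal P(\Phi,\Psi)$. The variable $[V]_1$ has mean $\phi$ and variance at most $2\phi^2$, so the Paley--Zygmund inequality gives $\PP([V]_1\ge\phi/2,\,|V_1|\le3\sqrt\phi)\ge1/13$. Condition on $V$ in this event. The two laws of the data are then normal, with means at most three standard deviations apart, while the targets $\vartheta[V]_1$ differ by at least $\sqrt{\ell\phi}/4$. For one of the two processes, any estimator thus errs by at least $\sqrt{\ell\phi}/8$ with probability bounded away from zero. This contradicts (a), since $\sqrt{\ell\phi}/\ell\to\infty$.

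\emph{The drift.} Take finitely many disjoint triples $(I_i^-,I_i,I_i^+)$ of adjacent intervals in $(0,1]$, the three having the same length $\ell_i$. Use their unions as observation intervals and sample finely elsewhere. Let $z_i=\Psi(I_i)\wedge\sqrt{\ell_i}$. Take $X^{(1)}=W$, and let $g_i^\pm$ be its standardized increments over $I_i^\pm$. On $I_i$, the process $X^{(2)}$ moves by $z_i\sin g_i^-$ through a drift proportional to $\Psi$. On $I_i^+$ it follows the martingale $-z_i\,\E[\sin g_i^+|\f_t]$, whose volatility $-z_i\ell_i^{-1/2}\,\E[\cos g_i^+|\f_t]$ is bounded by one. Elsewhere it is constant.

Both $(X^{(1)},X^{(2)})$ and $(X^{(1)},-X^{(2)})$ lie in $\mathcal P(\Phi,\Psi)$. Exchanging $g_i^-$ and $g_i^+$ shows that they give the same law of the data. Their covariations have means $\mp e^{-1/2}\sum z_i\sqrt{\ell_i}$ and variance at most $\sum\ell_i^2$. Hence (a) provides an $R$ such that
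\begin{align}\label{clip}
\sum_i\big(\Psi(I_i)\wedge\sqrt{\ell_i}\big)\sqrt{\ell_i}\le R\Big(\sum_i\ell_i^2\Big)^{1/2}
\end{align}
whenever $\sum\ell_i^2$ is small enough.

Let $f$ be a positive step function, and divide each of its pieces into intervals of length $\eps^2f^2$. Discard at most two intervals at each end of a piece. The others split into three families to which \eqref{clip} applies. Within one piece and one family, \eqref{clip} shows that at most $R^2$ intervals have $\Psi(I_i)>\sqrt{\ell_i}$, and we discard these too. The number of discarded intervals stays bounded as $\eps\to0$, so their $\Psi$-mass tends to zero, because $\Psi$ has no atoms. Applying \eqref{clip} to the remaining intervals gives $\int f\,d\Psi\le3R\,(\int f^2ds)^{1/2}$ in the limit. By the Riesz representation theorem, $\Psi$ has a square integrable density.\qed

\end{document}
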